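\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bT}{\mathsf{T}}
\newcommand{\sh}{\mathsf{S}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\one}{\mathds{1}}
\newcommand{\eK}{e^{K/\delta}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\re}{Re}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Asm}{Assumption}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}
\allowdisplaybreaks

\title{Learning Social Graphs and Private Likelihoods from Decisions Alone}
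\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Social learning describes how networked agents form opinions from private data and from the beliefs of their neighbors. Existing methods that explain this process, by recovering the hidden graph and the influence of each agent, require numerical values of the beliefs. An outside observer usually sees only which hypothesis each agent favors. We show that this one bit per agent and per round is enough. For adaptive social learning with two hypotheses and unknown regular likelihoods, every invertible combination matrix, and all but countably many step-sizes, the law of the decisions determines the weighted graph, the step-size, and the entire distribution of every private log-likelihood ratio. No parametric model of the data is assumed. We also construct an estimator of the graph with error $T^{-1/2+\varepsilon}$ after $T$ rounds. Finally, we show that accurate networks are slow to explain. The observation time must reach the reciprocal of the agents' error probability, to exponential order. A fixed power of this reciprocal suffices for most small step-sizes, and the lower bound is attained for Gaussian log-likelihood ratios.
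\end{abstract}

\section{Introduction}
In \textit{social learning}~\cite{jadbabaie,lalitha,bordignon}, a group of agents tries to identify a hypothesis from streaming private observations. Each agent alternates between a local update of its belief and a fusion step that pools the beliefs of its neighbors. We work with the adaptive strategy of Bordignon, Matta, and Sayed~\cite{bordignon}, in which a step-size $\delta$ discounts old evidence.

Shumovskaia, Ntemos, Vlaski, and Sayed~\cite{source} posed the inverse problem. An observer who does not know the graph wishes to \textit{explain} the behavior of the network, that is, to find who influences whom and along which paths. Their solution uses the fact that log-belief ratios obey a linear recursion, so the combination matrix can be found by regression. Later works removed the need to know the likelihoods, estimated how informative each agent is~\cite{influencers}, and quantified causal influences~\cite{kayaalp}. All these methods take the real-valued beliefs as their input, and so does the related theory for partially monitored networks with its real-valued node signals~\cite{matta}.

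Beliefs are seldom available in this form. A vote, a purchase, or a post reveals which side an agent takes, but not its log-odds. We therefore assume that the observer sees only the \textit{decisions}, which are the signs of the log-belief ratios. The difficulty is that the decisions do not drive the dynamics. They are a one-bit image of a hidden process whose noise distribution is unknown, and they satisfy no closed recursion.

We prove that, nevertheless, nothing is lost at the level of identifiability. Outside a countable set of step-sizes, the decisions determine any invertible combination matrix (Theorem~\ref{thm:graph}) and the distribution of the private evidence of every agent (Theorem~\ref{thm:laws}). They therefore determine the law of the whole belief process. The graph can be estimated at nearly the parametric rate (Theorem~\ref{thm:rate}). What the observer does lose is time. Only wrong decisions carry information about the graph, and they become exponentially rare as $\delta\to0$. Theorem~\ref{thm:time} quantifies the resulting trade-off between accuracy and explainability.

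The closest earlier results on one-bit data concern Gaussian processes, for which the arcsine law converts correlations of signs into correlations of amplitudes~\cite{vanvleck,kedem}. Cros, Amblard, and Manton~\cite{cros} developed this approach for Gaussian vector autoregressions. No such formula is available when the noise law is unknown, and bounded log-likelihood ratios, as assumed in~\cite{source,influencers}, are never Gaussian. Networks have also been learned in models where the binary opinions are themselves the state~\cite{xing23,chistikov}. For hidden continuous opinions, \cite{xing26} tests whether binary data are compatible with a Friedkin--Johnsen model. We know of no earlier result that identifies a hidden vector autoregression and its noise distributions from signs without a parametric noise model.

Our proofs use several known ideas. Expansions of functions of linear processes in Appell polynomials or in derivatives of the marginal density appear in~\cite{avram,ho}. The role of products of eigenvalues, and of non-resonance among them, is familiar from Ornstein--Uhlenbeck and Koopman operators~\cite{metafune,kvalheim}. Our estimator uses annihilating filters, as in Prony's method. The new steps are a sign argument showing that the decisions reveal every mode of the network, an induction that extracts all moments of the beliefs from the threshold, and bounds that are uniform in the step-size.

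Section~\ref{sec:model} presents the model. Section~\ref{sec:inverse} treats the graph, Section~\ref{sec:explain} the private likelihoods, and Section~\ref{sec:time} the observation time. The longer proofs are in the appendices.

\section{Social Learning Model}\label{sec:model}
There are $N\geq2$ agents and two hypotheses $\theta_0,\theta_1$, one of which is the true state $\theta^\star$. At time $i$, agent $k$ privately observes $\boldsymbol\zeta_{k,i}\sim L_k(\cdot|\theta^\star)$. The observations are independent across agents and times, and the two likelihoods of each agent are mutually absolutely continuous. For a step-size $\delta\in(0,1)$, the agents run~\cite{bordignon}
\begin{align}
\boldsymbol\psi_{k,i}(\theta)&\propto L_k^\delta(\boldsymbol\zeta_{k,i}|\theta)\,\boldsymbol\mu_{k,i-1}^{1-\delta}(\theta),\\
\boldsymbol\mu_{k,i}(\theta)&\propto\prod_{\ell}\boldsymbol\psi_{\ell,i}^{a_{\ell k}}(\theta).
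\end{align}
The combination matrix $A=[a_{\ell k}]$ is nonnegative, and its columns add up to one. Put $\rho=1-\delta$, $B=\rho A^\bT$, and
\begin{align}
\bx_{k,i}=\frac1\delta\log\frac{\boldsymbol\psi_{k,i}(\theta_0)}{\boldsymbol\psi_{k,i}(\theta_1)},\quad
\bz_{k,i}=\log\frac{L_k(\boldsymbol\zeta_{k,i}|\theta_0)}{L_k(\boldsymbol\zeta_{k,i}|\theta_1)}.
\end{align}
Taking logarithms gives the vector recursion $\bx_i=B\bx_{i-1}+\bz_i$ of~\cite{source}. We study its steady state
\begin{align}
\bx_i=\sum_{t\geq0}B^t\bz_{i-t},\qquad i\in\mathbb Z.\label{eq:steady}
\end{align}

\begin{Asm}[\bf{Strongly-connected network}]\label{asm:graph}
The matrix $A$ is irreducible and has a positive diagonal entry.
\end{Asm}
\noindent By the Perron--Frobenius theorem, $1$ is a simple eigenvalue of $A$ and all other eigenvalues lie in the open unit disc. There are a positive probability vector $u$ and a number $\beta\in(1/2,1)$ such that, for each coordinate vector $e_k$,
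\begin{align}
\|A^te_k-u\|_1=O(\beta^t).\label{eq:perron}
\end{align}

\begin{Asm}[\bf{Regular likelihoods}]\label{asm:lik}
(i) For some $a_0>0$, all $\bE e^{a_0|\bz_{k,0}|}$ are finite. (ii) For some $c_0,r_0>0$, the law of every $\bz_{k,0}$ dominates $c_0$ times Lebesgue measure on $[-r_0,r_0]$. (iii) For at least one agent, $\bz_{k,0}$ has a density.
\end{Asm}
\noindent This covers Gaussian shift models, and every bounded log-likelihood ratio whose density is bounded below near zero. The densities need not be smooth. Purely discrete observations are excluded.

Condition (ii) says that an observation can be nearly neutral, and it cannot simply be dropped. If $1\leq|\bz_{k,i}|\leq b$ and $\rho b/\delta<1$, then $\bx_{k,i}$ always has the sign of $\bz_{k,i}$, whatever the graph.

Throughout, $\delta\leq\delta_0$ for an arbitrary fixed $\delta_0<1$. The letter $K$ denotes positive constants that may change from line to line. They may depend on $A$, the likelihoods, $\delta_0$, and parameters declared fixed, but not on $\delta$, on time indices, or on the sample size. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\sigma_N(\cdot)$ for the $N$-th largest singular value.

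\section{Inverse Modeling from Decisions}\label{sec:inverse}
\subsection{Problem Statement}
Agent $k$ decides for the hypothesis that maximizes $\boldsymbol\psi_{k,i}$. The observer records only the bits
\begin{align}
\bs_{k,i}=\one\{\bx_{k,i}>0\}.
\end{align}
A \textit{model} is a choice of $A$, $\delta$, $\theta^\star$, and likelihoods that satisfies Assumptions~\ref{asm:graph} and~\ref{asm:lik}. Its \textit{decision law} is the law of the process $\{\bs_i\}$. This process is stationary and ergodic, so one infinite record determines its law. We ask which parts of the model the decision law determines, and how long a record is needed.

\subsection{Delayed Responses}
Let $\bU$ be a function of $\{\bz_i\}_{i\leq0}$ with $|\bU|\leq1$. For small $h\in\mathbb C^N$, write
\begin{align}
\frac{\bE[\bU e^{h^\bT\bx_0}]}{\bE e^{h^\bT\bx_0}}=\sum_{n\geq0}m_{U,n}(h),\label{eq:m}
\end{align}
where $m_{U,n}$ is a homogeneous polynomial of degree $n$. Thus $m_{U,0}=\bE\bU$ and $m_{U,1}(h)=\Cov(h^\bT\bx_0,\bU)$. For $j,t\geq0$, let
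\begin{align}
\phi_j(y)=\frac{y^j}{j!}\one\{y>0\},\qquad h_{k,t}=\rho^tA^te_k.
\end{align}

\begin{Lem}[\bf{Expansion of delayed responses}]\label{lem:exp}
Each $\bx_{k,0}$ has a continuous density $f_k$. There are numbers $c_{k,n}$, $n\in\mathbb Z$, with
\begin{align}
c_{k,1}=f_k(0),\qquad c_{k,-j}=\bE\phi_j(\bx_{k,0})\quad(j\geq0),\label{eq:c}
\end{align}
such that the following holds. Fix $j\geq0$ and $\bar p\geq1$. For all integers $1\leq p\leq\bar p/\delta$ and $t\geq0$, uniformly in $\bU$,
\begin{multline}
\Big|\bE[\bU\phi_j(\bx_{k,t})]-\sum_{n=0}^{p-1}c_{k,n-j}\,m_{U,n}(h_{k,t})\Big|\\
\leq\eK(1+t)\rho^{pt}.\label{eq:exp}
\end{multline}
Moreover, $f_k\leq\eK$ on $[-1,1]$, and for $0\leq n\leq p$ and $h\in\mathbb C^N$,
\begin{align}
|c_{k,n-j}|\leq\eK,\qquad|m_{U,n}(h)|\leq\eK\|h\|_1^n.\label{eq:coef}
\end{align}
\end{Lem}
\begin{proof}See Appendix~\ref{app:exp}.\end{proof}

For a given $\delta$, the expansion holds to every order, since $\bar p$ is arbitrary. We call the $n$-th summand the \textit{term of degree $n$}.

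Define two $N\times2^N$ matrices, with columns indexed by the decision patterns $\sigma\in\{0,1\}^N$:
\begin{align}
[C(t)]_{k,\sigma}&=\Cov(\bs_{k,t},\one\{\bs_0=\sigma\}),\\
[M]_{k,\sigma}&=\Cov(\bx_{k,0},\one\{\bs_0=\sigma\}).
\end{align}
Only the first is observable. Let $D=\diag(f_1(0),\dots,f_N(0))$. Lemma~\ref{lem:exp} with $j=0$ and $\bU=\one\{\bs_0=\sigma\}-\bP(\bs_0=\sigma)$ gives the asymptotic expansion
\begin{align}
C(t)\sim DB^tM+\text{terms of degrees }2,3,\dots\label{eq:C}
\end{align}
The first term loses no mode of $B$, whatever the likelihoods.

\begin{Lem}[\bf{Decisions reveal every mode}]\label{lem:rank}
In every model, $f_k(0)\geq e^{-K/\delta}$ for all $k$, and $\sigma_N(M)\geq e^{-K/\delta}$.
\end{Lem}
\begin{proof}See Appendix~\ref{app:rank}.\end{proof}

\subsection{Identifiability of the Graph}
The other terms in~(\ref{eq:C}) cannot be neglected. An eigenvalue $\lambda$ of $A$ contributes $(\rho\lambda)^t$ to the first term, while the term of degree $n$ can be of order $\rho^{nt}$, which is much larger when $\delta$ is small and $\lambda\neq1$. We separate the terms by their rates of decay instead.

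An \textit{exponential polynomial} is a finite sum $\sum_wP_w(t)w^t$, with polynomials $P_w$ and distinct nonzero complex \textit{rates} $w$. If it is $O(r^t)$, then $P_w=0$ for $|w|>r$, because its generating function has no pole of modulus below $1/r$. By the Jordan decomposition, the term of degree $n$ in~(\ref{eq:exp}) is, for $t\geq N$, an exponential polynomial whose rates are products of $n$ eigenvalues of $B$. If $A$ is invertible, this holds for all $t\geq0$. These rates have modulus at most $\rho^n$. Taking $p$ large in~(\ref{eq:exp}), we obtain the following uniqueness principle.

\smallskip
\noindent\textbf{(U)} \textit{For each $w\neq0$, the component of rate $w$, summed over all degrees, is determined by the sequence being expanded.}
\smallskip

Let $\mathcal P$ be the set of all finite products of eigenvalues of $A$, with repetitions allowed. Define the \textit{resonance gap}
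\begin{align}
\gamma(\delta)=\inf_{\lambda\in\spec A,\ \pi\in\mathcal P,\ m\geq1}|\lambda-\rho^m\pi|,
\end{align}
where $m$ is an integer. It does not depend on the likelihoods.

\begin{Lem}[\bf{Resonances are rare}]\label{lem:gap}
Let $A$ be invertible. Then $\gamma(\delta)=0$ only if $\lambda=\rho^m\pi$ for some $\lambda,\pi,m$ as above. Such step-sizes can accumulate only at $0$. Moreover, $\gamma(\delta)\geq\delta^3$ outside a set of Lebesgue density zero at $\delta=0$.
\end{Lem}
\begin{proof}See Appendix~\ref{app:gap}.\end{proof}

Invertibility holds when all $a_{kk}>1/2$, and hence for almost all weights on any graph with all self-loops. Complex and repeated eigenvalues and Jordan blocks are allowed.

\begin{Thm}[\bf{Decisions determine the graph}]\label{thm:graph}
Consider a model with $A$ invertible and $\gamma(\delta)>0$. Any other model with the same covariances $\{C(t)\}_{t\geq1}$ has the same combination matrix and the same step-size.
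\end{Thm}
\begin{proof}
Consider first an arbitrary model. Let $\Sigma$ be the multiplicative semigroup generated by the nonzero eigenvalues of $B$. Call $w\in\Sigma$ \textit{indecomposable} if it is not a product of two elements of $\Sigma$. Such elements are eigenvalues of $B$. They generate $\Sigma$, because all moduli are at most $\rho<1$.

Every rate occurring in~(\ref{eq:C}) belongs to $\Sigma$. An indecomposable rate $w$ arises only in degree one, and its component is $DB^t\Pi_wM$, where $\Pi_w$ is the spectral projector of $B$ at $w$. This component is nonzero by Lemma~\ref{lem:rank}. Thus $\Sigma$ is the semigroup generated by the rates with nonzero components. By (U), the covariances determine $\Sigma$.

Now take the two models in the statement, and mark the second by primes. They have the same indecomposable elements. Since $\gamma(\delta)>0$, these are all the eigenvalues of $B$. Adding their components gives, for large $t$,
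\begin{align}
DB^tM=D'(B')^t\Pi'M',
\end{align}
where $\Pi'$ is a spectral projector of $B'$. The left side has rank $N$, so $\Pi'=I$. Comparing times $t$ and $t+1$ yields
\begin{align}
DBD^{-1}=D'B'(D')^{-1}.
\end{align}
The spectral radius of this matrix is $\rho=\rho'$. The corresponding eigenspace is one-dimensional and contains both $D\one$ and $D'\one$. Hence
\begin{align}
D'=\alpha D\quad\text{for some }\alpha>0,\label{eq:alpha}
\end{align}
and $B'=B$.
\end{proof}

\subsection{Algorithm Development}
We now turn the proof into an estimator. As in~\cite{source,influencers}, the step-size is an input. Let $\sh$ be the shift, $(\sh C)(t)=C(t+1)$. Given a record $\bs_1,\dots,\bs_T$ and an integer $J\geq1$, set
\begin{align}
p=\Big\lceil\frac J\delta\Big\rceil+1,\quad\tau=\Big\lceil\frac{\log T}{\sqrt J}\Big\rceil,\quad\bar n=(p-2)N^J.
\end{align}
With a candidate matrix $X\in\mathbb R^{N\times N}$ we associate the monic polynomial of degree $\bar n$
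\begin{align}
q_X(w)=\prod_{n=2}^{p-1}\det\big(wI-\rho^nX^{\otimes J}\big),
\end{align}
where $X^{\otimes J}$ is the Kronecker power. When $X$ equals $X_\star=DA^\bT D^{-1}$, the filter $q_X(\sh)$ removes the slowly decaying terms of higher degree from~(\ref{eq:C}). Up to a small error, what remains obeys $Y(t+1)=\rho XY(t)$. Algorithm~\ref{alg} searches for a matrix with this property, and then uses $A^\bT\one=\one$ to remove $D$. If one of its steps is undefined, it returns an arbitrary matrix.

\begin{algorithm}[t]
\KwData{$\bs_1,\dots,\bs_T$, $\delta$, $J$}
\KwResult{Estimate $\widehat A$}
1. Let $[\widehat C(t)]_{k,\sigma}$ be the empirical covariance of $\bs_{k,i+t}$ and $\one\{\bs_i=\sigma\}$ over $1\leq i\leq T/2$.\\
2. For each candidate $X$, define
\begin{align*}
\widehat Y_X&=q_X(\sh)\widehat C,\\
\widehat E_X(t)&=\widehat Y_X(t+1)-\rho X\widehat Y_X(t).
\end{align*}
3. Choose $X$ to minimize $\max_{\tau\leq t\leq\tau+\bar n+N}\|\widehat E_X(t)\|$ among matrices of spectral radius at most one with
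\begin{align*}
\|X\|\leq T^{1/J},\qquad\sigma_N(\widehat Y_X(\tau))\geq T^{-1/8}.
\end{align*}
4. Find a unit vector $v$ minimizing $\|(X-I)v\|$, and set $\widehat A^\bT=\diag(v)^{-1}X\diag(v)$.
\caption{Graph Learning from Decisions}\label{alg}
\end{algorithm}

\begin{Thm}[\bf{Estimation error}]\label{thm:rate}
Let $A$ be invertible and fix $\varepsilon\in(0,1/10]$. For every sufficiently large fixed $J$ there is a constant $K$ such that, if $\gamma(\delta)>0$ and $T\geq(e^{1/\delta}/\gamma(\delta))^K$, then
\begin{align}
\bP\big(\|\widehat A-A\|\leq T^{-1/2+\varepsilon}\big)\geq1-T^{-\varepsilon/7}.
\end{align}
\end{Thm}
\begin{proof}See Appendix~\ref{app:rate}.\end{proof}

This is a statistical guarantee for a fixed network. Step~3 is a nonconvex problem, and we do not claim polynomial dependence on $N$ for either the sample size or the computation.

\begin{Rem}
Theorems~\ref{thm:graph} and~\ref{thm:rate} remain valid when decisions are misreported. Suppose that the bits of agent $k$ pass through an unknown memoryless binary channel, independently of everything else, with $\bP(1|1)-\bP(1|0)=\nu_k>0$. For $t\geq1$, this replaces $C(t)$ by $\diag(\nu_k)C(t)Q$, where $Q$ is the invertible Kronecker product of the channel matrices. The proofs apply with $\diag(\nu_k)D$ and $MQ$ in place of $D$ and $M$.
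\end{Rem}

\begin{Rem}
These two theorems do not use the fact that $\theta^\star\in\{\theta_0,\theta_1\}$. With more hypotheses, they apply when the observer sees which of two fixed hypotheses each agent prefers.
\end{Rem}

\section{Agent Informativeness and Explainability}\label{sec:explain}
For two hypotheses, the pairwise influence introduced in~\cite{source} is $\eta_d(\ell,k)=\delta\sum_{t=0}^d\rho^t[A^t]_{\ell k}$. Like the influence of each path, it depends only on $A$ and $\delta$, and is identified by Theorem~\ref{thm:graph}. The global influence of agent $k$ in~\cite{influencers} is $u_k|\bE\bz_{k,0}|$, the product of its centrality and a Kullback--Leibler divergence. It depends on the strength of the private evidence, which a sign appears to discard. We now recover the full distribution of that evidence.

For $n\geq1$, define the $N\times N$ matrix $W_n$ by
\begin{align}
[W_n]_{k\ell}=\sum_{t\geq0}\big(\rho^t[A^t]_{\ell k}\big)^n.
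\end{align}
For invertible $A$, let $\mathcal D(A)$ be the set of step-sizes for which either $\rho^m\pi=\pi'$ for some $m\geq1$ and $\pi,\pi'\in\mathcal P$, or some $W_n$ is singular. This set is countable. Indeed, $\mathcal P$ is countable and omits zero, and $\det W_n$ is analytic in $|\rho|<1$ with value one at $\rho=0$. By Lemma~\ref{lem:gap}, $\mathcal D(A)$ contains the zeros of $\gamma$.

\begin{Thm}[\bf{Decisions determine the private evidence}]\label{thm:laws}
Consider a model with $A$ invertible and $\delta\notin\mathcal D(A)$. Any other model with the same decision law has the same $A$, $\delta$, and $\theta^\star$, and the same distribution of $\bz_{k,0}$ for every $k$. In particular, the two belief processes have the same law.
\end{Thm}

The idea is as follows. If the observer can evaluate correlations with $y^{n-1}$, where $y$ is a log-belief ratio, then multiplication by the decision gives correlations with $y^{n-1}\one\{y>0\}$. The $n$-th derivative of this function is a point mass at the threshold. Its delayed response therefore has a nonzero term of degree $n$, which gives access to $y^n$.

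\begin{proof}
By Theorem~\ref{thm:graph}, the two models share $A$ and $\delta$. Call a quantity \textit{determined} if it has the same value in both. Since $\delta\notin\mathcal D(A)$, terms of different degrees have no rate in common. By (U) and the invertibility of $A$, each term in the expansion of a determined sequence is determined for all $t\geq0$, including $t=0$.

\textit{Step 1: normalization.} Fix $k$. In each model, put $f=f_k(0)$ and
\begin{align*}
\by_t=f\bx_{k,t},\quad\tilde c_n=f^{-n}c_{k,n},\quad\tilde m_{U,n}(t)=f^nm_{U,n}(h_{k,t}).
\end{align*}
The term of degree $n$ of $\bE[\bU\phi_j(\by_t)]$ is $\tilde c_{n-j}\tilde m_{U,n}(t)$. By~(\ref{eq:c}), $\tilde c_1=1$ and $\tilde c_{-j}=\bE\phi_j(\by_0)$. Write $1/\bE e^{w\by_0}=\sum_nb_nw^n$. Then $b_0=1$, each $b_n$ is a polynomial in the first $n$ moments of $\by_0$, and~(\ref{eq:m}) gives
\begin{align}
\tilde m_{U,n}(0)=\sum_{j=0}^n\frac{b_{n-j}}{j!}\,\bE[\bU\by_0^j].\label{eq:appell}
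\end{align}

\textit{Step 2: induction.} Let $\mathcal U$ consist of the functions, bounded by one, of finitely many decisions at times $i\leq0$. We claim that $\bE[\bU\by_0^n]$ is determined for all $n\geq0$ and $\bU\in\mathcal U$. This is clear for $n=0$. Let $n\geq1$ and assume the claim for all lower orders. Then $b_0,\dots,b_{n-1}$ are determined, and so is $\tilde c_{1-n}=\bE[\bs_{k,0}\by_0^{n-1}]/(n-1)!$.

For $\bU\in\mathcal U$ and $t\geq0$, the product $\bU\bs_{k,t}$ depends on decisions up to time $t$. By stationarity and the induction hypothesis, the sequence
\begin{align}
\bE[\bU\phi_{n-1}(\by_t)]=\frac{\bE[\bU\bs_{k,t}\,\by_t^{n-1}]}{(n-1)!}
\end{align}
is determined. Its term of degree $n$ is $\tilde m_{U,n}(t)$, which is therefore determined. Setting $t=0$ and removing the known summands from~(\ref{eq:appell}), we find that
\begin{align}
\bE\big[\bU(\by_0^n/n!+b_n)\big]\text{ is determined for all }\bU\in\mathcal U.\label{eq:half}
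\end{align}

It remains to find $b_n$. Apply~(\ref{eq:half}), shifted to time $t$, to $\bU\bs_{k,t}$. This shows that the sequence
\begin{align}
\bE[\bU\phi_n(\by_t)]+b_n\bE[\bU\phi_0(\by_t)]
\end{align}
is determined. Its term of degree one is $(\tilde c_{1-n}+b_n)\tilde m_{U,1}(t)$. The factor $\tilde m_{U,1}$ is determined by the preceding paragraph with $n=1$. It is nonzero for some $\bU$, because row $k$ of $M$ is nonzero. Hence $b_n$ is determined, and~(\ref{eq:half}) completes the induction.

\textit{Step 3: from beliefs to evidence.} Take $\bU=1$ and use~(\ref{eq:alpha}). For every $k$, the variables $\bx_{k,0}$ and $\alpha\bx'_{k,0}$ have the same moments. By~(\ref{eq:steady}) and independence, the cumulants of order $n$ satisfy
\begin{align}
\mathrm{cum}_n(\bx_{k,0})=\sum_\ell[W_n]_{k\ell}\,\mathrm{cum}_n(\bz_{\ell,0}).
\end{align}
Since every $W_n$ is invertible, $\bz_{\ell,0}$ and $\alpha\bz'_{\ell,0}$ have the same cumulants. By Assumption~\ref{asm:lik}(i), they have the same law.

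The mean of a nondegenerate log-likelihood ratio is positive under $\theta_0$ and negative under $\theta_1$. So the true states agree, and by symmetry we may suppose that they equal $\theta_0$. Then $\bE e^{-\bz_{\ell,0}}=\bE e^{-\bz'_{\ell,0}}=1$. The strictly convex function $v\mapsto\bE e^{-v\bz_{\ell,0}}$ thus equals one at $0$, $1$, and $1/\alpha$. This forces $\alpha=1$.
\end{proof}

The law of $\bz_{k,0}$ under the false hypothesis follows by exponential tilting. The decisions of the network therefore determine the whole trade-off between the two types of error that each agent would face in isolation.

\section{Accuracy and Observation Time}\label{sec:time}
In this section, all exponential moments of the $\bz_{k,0}$ are assumed finite, and we label the hypotheses so that $\theta^\star=\theta_0$. Define
\begin{align}
\Psi(v)&=\sum_\ell\log\bE e^{-vu_\ell\bz_{\ell,0}},\\
\Phi&=-\inf_{v>0}\int_0^v\frac{\Psi(w)}w\,dw.
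\end{align}
We have $0<\Phi<\infty$, since $\Psi'(0)<0$ and $\Psi(v)>0$ for large $v$. This is the error exponent of adaptive social learning found in~\cite{bordignon}: agents err with probability $e^{-(\Phi+o(1))/\delta}$. The same number governs the observer's task.

\begin{Thm}[\bf{Time needed to learn the graph}]\label{thm:time}
Fix $A$, the likelihoods, and $\varepsilon>0$, and let $\delta\to0$.
\begin{itemize}
\item[(a)] Let $A'$ satisfy Assumption~\ref{asm:graph} and have the same Perron vector $u$ as $A$. If $T\leq e^{(\Phi-\varepsilon)/\delta}$, then the total variation distance between the laws of $(\bs_1,\dots,\bs_T)$ under $A$ and $A'$ tends to zero.
\item[(b)] If $A$ is invertible, there are $J$ and $K$ such that the output of Algorithm~\ref{alg} tends to $A$ in probability whenever $T\geq\eK$ and $\delta$ avoids a set of density zero at the origin.
\item[(c)] If the $\bz_{k,0}$ are Gaussian, with unknown parameters, there is an estimator that tends to $A$ in probability whenever $T\geq e^{(\Phi+\varepsilon)/\delta}$. Neither invertibility nor a condition on $\gamma$ is needed.
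\end{itemize}
\end{Thm}
\begin{proof}See Appendix~\ref{app:time}.\end{proof}

Every connected undirected graph carries lazy Metropolis--Hastings weights with Perron vector $u$. Part (a) therefore says that a short record cannot even distinguish a path from a complete graph. In the Gaussian case, (a) and (c) show that the required time is $e^{(\Phi+o(1))/\delta}$. Any gain in the agents' error exponent then raises the exponent of the observation time by the same amount.

\section{Conclusions}
The decisions of an adaptive social learning network with two hypotheses determine its graph, its step-size, and the statistics of all its private evidence, without a parametric model of the data. The influence measures previously computed from beliefs are thus functions of the decision law. Observing only decisions costs time, which grows exponentially in the inverse step-size.

We do not know whether singular matrices or exceptional step-sizes can actually destroy identifiability, or whether the exponent $\Phi$ is attainable for all regular likelihoods. Discrete observations, decisions among three or more hypotheses, and efficient algorithms for large networks also remain open.

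\appendices
\section{Proof of Lemma~\ref{lem:exp}}\label{app:exp}
\textit{Step 1: analyticity.} Choose $0<a<\min\{1,a_0/4\}$ such that $\log\bE e^{h^\bT\bz_0}$ is holomorphic and bounded in modulus by $K\|h\|_1$ on the complex ball $\|h\|_1<3a$. Since $\|A^th\|_1\leq\|h\|_1$, (\ref{eq:steady}) gives $|\log\bE e^{h^\bT\bx_0}|\leq K/\delta$ on this ball. The numerator in~(\ref{eq:m}) is bounded by $\bE e^{(\re h)^\bT\bx_0}$, so the ratio is holomorphic and bounded by $\eK$. Cauchy's estimates give
\begin{align}
|m_{U,n}(h)|\leq\eK\Big(\frac{\|h\|_1}{2a}\Big)^n\label{eq:cauchy}
\end{align}
for all $n$ and $h$. As $p\leq\bar p/\delta$, the second bound in~(\ref{eq:coef}) follows.

\textit{Step 2: decay of the transform.} Fix $k$ and write $h_t=h_{k,t}$, so that $\|h_t\|_1=\rho^t$. Let $g_\ell(v)=\bE e^{v\bz_{\ell,0}}$. The variable $\bx_{k,t}-h_t^\bT\bx_0$ is independent of $\{\bz_i\}_{i\leq0}$, and its moment generating function is
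\begin{align}
G_t(w)=\prod_{i=0}^{t-1}\prod_\ell g_\ell\big(w\rho^i[A^i]_{\ell k}\big).
\end{align}
That of $\bx_{k,0}$ is $G=G_\infty$. We claim that, for $\re w=a$, $0\leq t\leq\infty$, and $0\leq q\leq(\bar p+2)/\delta$,
\begin{align}
|G_t(w)|\leq\eK\max\{\rho^t,1/|w|\}^q.\label{eq:decay}
\end{align}
Put $c_1=(\bar p+2)/(1-\delta_0)$, so that $e^{-c_1}\leq\rho^q$. Let $\ell$ be an agent for which $\bz_{\ell,0}$ has a density. The products of this density with $e^{by}$, $0\leq b\leq a$, form a compact subset of $L^1$, on which the Riemann--Lebesgue lemma holds uniformly. Hence there is $\Omega\geq1$, independent of $\delta$, such that
\begin{align}
|g_\ell(v)|\leq e^{-c_1}g_\ell(\re v)\label{eq:RL}
\end{align}
whenever $0\leq\re v\leq a$ and $|v|\geq\Omega u_\ell/2$.

By~(\ref{eq:perron}), $[A^i]_{\ell k}\geq u_\ell/2$ for all $i$ from some $i_0$ on. Let $n$ count the indices $0\leq i<t$ with $\rho^i|w|\geq\Omega$. Then $\rho^n\leq\max\{\rho^t,\Omega/|w|\}$, and~(\ref{eq:RL}) applies to at least $n-i_0$ factors of $G_t(w)$. Every other factor is bounded by its value at the real part of its argument. Thus $|G_t(w)|\leq G_t(a)e^{c_1i_0}\rho^{qn}$. Both $G_t(a)$ and $\Omega^q$ are at most $\eK$, which proves~(\ref{eq:decay}).

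\textit{Step 3: inversion.} All integrals and $L^2$ norms below are over the line $\re w=a$. By~(\ref{eq:decay}) with $t=\infty$ and arbitrary $\bar p$, the function $G$ decays faster than any power. Hence $\bx_{k,0}$ has the continuous density $f_k$ below, and we may define $c_{k,n}$ by
\begin{align*}
f_k(y)=\int e^{-wy}G(w)\frac{dw}{2\pi\mathrm i},\quad c_{k,n}=\int w^{n-1}G(w)\frac{dw}{2\pi\mathrm i}.
\end{align*}
Clearly $c_{k,1}=f_k(0)$. Taking $q=p+2$ gives the stated bounds on $f_k$ and $c_{k,n-j}$, and also $\|w^nG\|_{L^2}\leq\eK$ for $0\leq n\leq p$.

Let $H(w)=\bE[\bU e^{w\bx_{k,t}}]$. It is the transform of a function bounded in modulus by $f_k$, so $\|H\|_{L^2}\leq\|G\|_{L^2}$. The Laplace transform of $\phi_j$ is $w^{-j-1}$, and Parseval's identity gives
\begin{align}
\bE[\bU\phi_j(\bx_{k,t})]=\int w^{-j-1}H(w)\frac{dw}{2\pi\mathrm i}.
\end{align}
The case $\bU=1$ proves the second identity in~(\ref{eq:c}). The left side of~(\ref{eq:exp}) is at most $\int|w|^{-j-1}|\Delta(w)|\,|dw|$, where
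\begin{align}
\Delta(w)=H(w)-G(w)\sum_{n<p}w^nm_{U,n}(h_t).\label{eq:Delta}
\end{align}

\textit{Step 4: the remainder.} By independence, $H(w)=G_t(w)\bE[\bU e^{wh_t^\bT\bx_0}]$, and the same identity with $\bU=1$ holds for $G$. If $|w|\rho^t\leq a$, then $\Delta(w)=G(w)\sum_{n\geq p}m_{U,n}(wh_t)$. In that case~(\ref{eq:cauchy}) and~(\ref{eq:decay}) give
\begin{align}
|\Delta(w)|\leq\eK|w|^{-p}(|w|\rho^t/a)^p.
\end{align}
If $|w|\rho^t>a$, then $|H(w)|\leq\eK|G_t(w)|\leq\eK(\rho^t/a)^p$. Each subtracted term in~(\ref{eq:Delta}) obeys the same bound, since $(|w|\rho^t/a)^n\leq(|w|\rho^t/a)^p$. Therefore $|\Delta|\leq\eK\rho^{pt}$ on the whole line. Step~3 also gives $\|\Delta\|_{L^2}\leq\eK$.

Split the integral at $|\operatorname{Im}w|=\rho^{-2pt}$. The integral of $|w|^{-j-1}$ over the inner part is at most $K(1+t)$, because $\rho^{-p}\leq e^{c_1}$. By the Cauchy--Schwarz inequality, the outer part contributes at most $\eK\rho^{pt}$. This proves~(\ref{eq:exp}).

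\section{Proof of Lemma~\ref{lem:rank}}\label{app:rank}
Condition on the past before time $i$. With probability at least $(c_0r_0/4)^N$, every $\bz_{k,i}$ has modulus in $[r_0/4,r_0/2]$ and sign opposite to that of $[B\bx_{i-1}]_k$, with zero counted as positive. Since $\|B\bx_{i-1}\|_\infty\leq\|\bx_{i-1}\|_\infty$, on this event
\begin{align}
\|\bx_i\|_\infty\leq\max\{\|\bx_{i-1}\|_\infty-r_0/4,\ r_0/2\}.
\end{align}
Markov's inequality gives $\bP(\|\bx_i\|_\infty\leq K/\delta)\geq1/2$. Following this event by $O(1/\delta)$ steps of the above kind, and using stationarity, we get $\bP(\|\bx_{-1}\|_\infty\leq r_0/2)\geq e^{-K/\delta}$. By Assumption~\ref{asm:lik}(ii) once more, the law of $\bx_0$ dominates $e^{-K/\delta}$ times Lebesgue measure on the cube $[-r_0/2,r_0/2]^N$. Since $f_k$ is continuous, $f_k(0)\geq e^{-K/\delta}$.

Let $v\in\mathbb R^N$ be a unit vector. Replacing it by $-v$ if necessary, assume that $\bE v^\bT\bx_0\leq0$. Choose the pattern $\sigma_k=\one\{v_k\geq0\}$. On the event $\{\bs_0=\sigma\}$, we have $v^\bT\bx_0=\sum_k|v_k||\bx_{k,0}|$. Hence
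\begin{align}
[v^\bT M]_\sigma\geq\bE\Big[\one\{\bs_0=\sigma\}\sum_k|v_k||\bx_{k,0}|\Big]\geq e^{-K/\delta},
\end{align}
where the last step integrates over one orthant of the cube and uses $\|v\|_1\geq1$. This proves the bound on $\sigma_N(M)$.

\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}
Let $\lambda_0>0$ be the smallest modulus of an eigenvalue of $A$. Products with $|\pi|<\lambda_0/2$ give distances of at least $\lambda_0/2$. Only finitely many pairs $(\lambda,\pi)$ remain, because all eigenvalues other than $1$ lie in the open unit disc. For these pairs it suffices to bound $|\lambda/\pi-\rho^m|$.

If $\lambda/\pi\notin(0,1)$, this ratio either equals $1$ or has positive distance from $[0,1]$. The difference is then at least $\delta/K$. Otherwise, write $\lambda/\pi=e^{-c}$ and $\rho=e^{-\delta'}$. Then
\begin{align}
|e^{-c}-e^{-m\delta'}|\geq\frac1K\min\{1,\ \delta'\dist(c/\delta',\mathbb Z)\}.
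\end{align}
Thus $\gamma(\delta)=0$ requires $\delta'=c/m$ for one of finitely many $c$, which proves the first two claims. The set where $\dist(c/\delta',\mathbb Z)<\delta$ occupies a fraction $O(1/m)$ of the interval $m\leq c/\delta'\leq m+1$, so it has density zero at the origin. Outside these finitely many sets, $\gamma(\delta)\geq\delta^2/K\geq\delta^3$ for small $\delta$.

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
\subsection{Three Auxiliary Bounds}
\textit{Dependence.} Let $\boldsymbol F_i=F(\bs_i,\bs_{i+t})$ take values in $[0,1]$. For $n\geq1$,
\begin{align}
|\Cov(\boldsymbol F_0,\boldsymbol F_{t+n})|\leq\eK\rho^{n/2}.\label{eq:mix}
\end{align}
To see this, compute $\boldsymbol F_{t+n}$ from the first $n$ terms of each series~(\ref{eq:steady}). The result is independent of $\boldsymbol F_0$. Each truncation error has mean modulus at most $K\rho^n/\delta$. A sign changes only if the error is at least $\rho^{n/2}$ or the corresponding $|\bx_{k,i}|$ is at most $\rho^{n/2}$. Markov's inequality and the bound on $f_k$ give~(\ref{eq:mix}).

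\textit{Normalization.} Let $D$ be any positive diagonal matrix, with condition number $\chi$, and let $\|X-DA^\bT D^{-1}\|\leq\nu\leq1/(K\chi^K)$. Then Step~4 of Algorithm~\ref{alg} gives
\begin{align}
\|\widehat A-A\|\leq K\chi^K\nu.\label{eq:norm}
\end{align}
Indeed, comparison with $v_\star=D\one/\|D\one\|$ shows that $\|(X-I)v\|\leq\nu$, and hence $\|D(A^\bT-I)D^{-1}v\|\leq2\nu$. The matrix in this last bound has kernel spanned by $v_\star$, and its nonzero singular values are at least $1/(K\chi)$. So $v$ is within $K\chi\nu$ of $\pm v_\star$. The entries of $v_\star$ are at least $1/(\chi\sqrt N)$, and~(\ref{eq:norm}) follows.

\textit{Filter gain.} Put $w_0=(1-\delta_0)\lambda_0/2$, with $\lambda_0$ as in Appendix~\ref{app:gap}. For every $X$ and every $|w|\geq w_0$,
\begin{align}
|q_X(w)|\geq e^{-K/\delta}\dist(w,\text{roots of }q_X)^{N^J}.\label{eq:gain}
\end{align}
The roots form $N^J$ progressions $\rho^n\xi$, $2\leq n<p$, one for each eigenvalue $\xi$ of $X^{\otimes J}$. In each progression we bound one factor $|w-\rho^n\xi|$ by the distance in~(\ref{eq:gain}), and show that the others have product at least $e^{-K/\delta}$. This is clear if $\xi=0$. Otherwise, write $|w|=\rho^r|\xi|$ with $r$ real. Then
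\begin{align}
|w-\rho^n\xi|\geq w_0|1-\rho^{n-r}|\geq\frac{w_0}2\min\{1,\delta|n-r|\}.
\end{align}
Set aside the index nearest to $r$. The $j$-th nearest of the others has $|n-r|\geq j/2$. Since $\delta\geq1/p$, its factor is at least $w_0j/(4p)$. The product is at least $(w_0/4)^pp!/p^p\geq e^{-K/\delta}$, as required.

\subsection{Approximation of the Covariances}
Write $\gamma=\gamma(\delta)$, and note that $\gamma\leq\lambda_0\leq1$. Put $\kappa=T^{\varepsilon/7}\leq T^{1/70}$ and $\omega=T^{-1/2}$. Fix $J$ large enough that, for all $T$ and $\delta\leq\delta_0$,
\begin{align}
\beta^{J\tau}\leq\omega,\qquad\|B^{-1}\|^\tau\leq K\kappa,\qquad T^{1/J}\leq\kappa.\label{eq:J}
\end{align}
The symbol $\Gamma$ denotes quantities of the form $(e^{1/\delta}/\gamma)^K$. Finitely many of them occur below. By taking the constant in the theorem large, we make each of them, even multiplied by $\log^2T$, smaller than any prescribed positive power of $T$.

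Apply Lemma~\ref{lem:exp} to $C(t)$ with the $p$ of the algorithm and $\bar p=3J$. Since $\rho^p\leq e^{-J}$ and $\beta>1/2$, the remainder is at most $\eK\beta^{Jt}$. For $2\leq n<p$, an entry of the term of degree $n$ equals
\begin{align}
c_{k,n}\rho^{nt}m_{U,n}(u+v),\qquad v=A^te_k-u.
\end{align}
Replace $m_{U,n}(u+v)$ by its Taylor polynomial of degree $J$ in $v$. By~(\ref{eq:coef}), this function is bounded by $\eK$ on the complex ball $\|v\|_1\leq4$. Our $v$ has $\|v\|_1\leq\min\{2,K\beta^t\}$, so Cauchy's estimates bound the change by $\eK\beta^{Jt}$. Let $C^\circ(t)$ be the sum of $DB^tM$ and these truncated terms. Then $\|C(t)-C^\circ(t)\|\leq\Gamma\omega$ for $t\geq\tau$.

Each Taylor polynomial has degree at most $J$ in the entries of $A^te_k$. Using $\one^\bT A^te_k=1$, we can make it homogeneous of degree $J$. The truncated term of degree $n$ is thus a linear function of $(\rho^nA^{\otimes J})^t$. By the Cayley--Hamilton theorem,
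\begin{align}
(q_A(\sh)C^\circ)(t)=Dq_A(B)B^tM.\label{eq:kill}
\end{align}

By~(\ref{eq:mix}), $\bE\|\widehat C(t)-C(t)\|^2\leq\eK(1+t)/T$ for $t\leq T/2$. Chebyshev's inequality and a union bound show that
\begin{align}
\|\widehat C(t)-C^\circ(t)\|\leq\kappa\omega,\quad\tau\leq t\leq\tau+2\bar n+N+1,\label{eq:event}
\end{align}
except with probability at most $\Gamma\log^2T/\kappa^2\leq1/\kappa$. We work on the event~(\ref{eq:event}).

Define $Y_X$ and $E_X$ as in the algorithm, with $C^\circ$ in place of $\widehat C$. If $X$ has spectral radius at most one, the absolute values of the coefficients of $q_X$ add up to at most $2^{\bar n}\leq\Gamma$. If also $\|X\|\leq\kappa$, then at the times used by the algorithm
\begin{align}
\|\widehat Y_X-Y_X\|\leq\kappa^2\omega,\qquad\|\widehat E_X-E_X\|\leq2\kappa^3\omega.\label{eq:YE}
\end{align}
For such $X$, we also have the implication
\begin{align}
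\dist(\spec B,\text{roots of }q_X)\geq\frac{\rho\gamma}2\ \Rightarrow\ \|q_X(B)^{-1}\|\leq\Gamma.\label{eq:inv}
\end{align}
Indeed, (\ref{eq:gain}) gives $|\det q_X(B)|\geq1/\Gamma$, while $\|q_X(B)\|\leq K2^{\bar n}$.

\subsection{Analysis of the Minimizer}
\textit{Step 1: $X_\star$ is feasible.} We have $q_{X_\star}=q_A$, whose roots are at distance at least $\rho\gamma$ from $\spec B$. By~(\ref{eq:kill}), $E_{X_\star}=0$. Lemmas~\ref{lem:exp} and~\ref{lem:rank} give $\|X_\star\|\leq\Gamma\leq T^{1/J}$. Together with~(\ref{eq:J}) and~(\ref{eq:inv}), they also give $\sigma_N(Y_{X_\star}(\tau))\geq1/(\Gamma\kappa)\geq\kappa^{-2}$. By~(\ref{eq:YE}), $X_\star$ is feasible.

The feasible set is compact, so a minimizer $X$ exists. By~(\ref{eq:YE}) again, for $\tau\leq t\leq\tau+\bar n+N$,
\begin{align}
\|E_X(t)\|\leq4\kappa^3\omega,\qquad\sigma_N(Y_X(\tau))\geq\tfrac12T^{-1/8}.\label{eq:min}
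\end{align}

\textit{Step 2: the filter $q_X$ preserves the first term.} Let $\xi$ be an eigenvalue of $X$, with unit left eigenvector $v^*$, and put $y(t)=v^*Y_X(t)$. Iterating~(\ref{eq:min}) gives
\begin{align}
\|y(\tau+j)-(\rho\xi)^jy(\tau)\|\leq4j\kappa^3\omega,\quad j\leq\bar n+N.
\end{align}
The polynomial $R(w)=q_A(w)\det(wI-B)$ has degree $\bar n+N$, and $R(\sh)y=0$ by~(\ref{eq:kill}). Hence $|R(\rho\xi)|\,\|y(\tau)\|\leq\kappa^4\omega$, and so
\begin{align}
|R(\rho\xi)|\leq2\kappa^4T^{-3/8}\leq T^{-1/4}.
\end{align}
If $|\xi|\geq\lambda_0/2$, then~(\ref{eq:gain}) shows that the distance from $\rho\xi$ to the roots of $R$ is at most $(\Gamma T^{-1/4})^{1/(N^J+N)}\leq\rho\gamma/(2J)$. Thus $\xi$ lies within $\gamma/(2J)$ of a number $\rho^m\pi$ with $m\geq0$ and $\pi\in\mathcal P$.

A root of $q_X$ has the form $\rho^n\xi_1\cdots\xi_J$, where $n\geq2$ and the $\xi_j$ are eigenvalues of $X$. If some $|\xi_j|<\lambda_0/2$, the root has modulus at most $\rho\lambda_0/2$. Otherwise it lies within $\rho\gamma/2$ of a number $\rho\cdot\rho^m\pi$ with $m\geq1$. In both cases its distance from $\spec B$ is at least $\rho\gamma/2$. By~(\ref{eq:inv}), $\|q_X(B)^{-1}\|\leq\Gamma$.

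\textit{Step 3: conclusion.} Let $Z=Dq_X(B)q_A(B)B^\tau M$. Scalar filters commute, so~(\ref{eq:kill}) gives
\begin{align}
(q_A(\sh)E_X)(\tau)=\rho(X_\star-X)Z.
\end{align}
The left side has norm at most $\kappa^4\omega$ by~(\ref{eq:min}), and $\rho\,\sigma_N(Z)\geq1/(\Gamma\kappa)\geq\kappa^{-2}$. Therefore $\|X-X_\star\|\leq\kappa^6\omega$. Finally, (\ref{eq:norm}) with $\chi\leq\eK$ gives $\|\widehat A-A\|\leq\kappa^7\omega=T^{-1/2+\varepsilon}$.

\section{Proof of Theorem~\ref{thm:time}}\label{app:time}
\textit{Part (a).} For fixed $v>0$, the Chernoff bound and~(\ref{eq:perron}) give
\begin{align}
\log\bP(\bx_{k,0}\leq0)&\leq\sum_{t\geq0}\sum_\ell\log\bE e^{-v\rho^t[A^t]_{\ell k}\bz_{\ell,0}}\nonumber\\
&=\sum_{t\geq0}\Psi(v\rho^t)+O(1).
\end{align}
Multiplied by $\delta$, the last sum is a Riemann sum for $\int_0^v\Psi(w)\,dw/w$. Optimizing over $v$ gives $\bP(\bx_{k,0}\leq0)\leq e^{-(\Phi-\varepsilon/2)/\delta}$ for small $\delta$. By a union bound, all $NT$ bits equal one with probability tending to one. The same holds under $A'$, since $\Phi$ depends on the matrix only through $u$.

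\textit{Part (b)} follows from Theorem~\ref{thm:rate} and Lemma~\ref{lem:gap}.

\textit{Part (c).} We invert Gaussian orthant probabilities and solve the Yule--Walker equation, in the spirit of~\cite{cros}. The work lies in controlling this inversion when errors are rare.

Let $m=\sum_\ell u_\ell\bE\bz_{\ell,0}$ and $V=\sum_\ell u_\ell^2\Var\bz_{\ell,0}$. Then $\Psi(v)=-mv+Vv^2/2$ and $\Phi=m^2/V$. By~(\ref{eq:steady}) and~(\ref{eq:perron}), for $t\in\{0,1\}$,
\begin{align*}
\bE\bx_{k,0}=\frac m\delta+O(1),\quad\Cov(\bx_{k,t},\bx_{\ell,0})=\frac V{2\delta}+O(1).
\end{align*}
The ratio of the mean to the standard deviation of $\bx_{k,0}$ is therefore $\alpha_k=\sqrt{2\Phi/\delta}+O(\sqrt\delta)$. Let $[R_t]_{k\ell}$ be the correlation coefficient of $\bx_{k,t}$ and $\bx_{\ell,0}$. If $(k,t)\neq(\ell,0)$, then $r=[R_t]_{k\ell}$ satisfies
\begin{align}
\delta/K\leq1-r\leq K\delta.
\end{align}
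The lower bound holds because $\bz_{k,t}$ is independent of the pair $(\bx_{k,t}-\bz_{k,t},\bx_{\ell,0})$. Similarly, $R_0\succeq(\delta/K)I$.

Let $Q(\alpha)$ be the standard normal tail, and let $Q_2(\alpha,\alpha';r)$ be the joint tail of two standard normal variables with correlation $r$. Then
\begin{align}
\bP(\bs_{k,0}=0)&=Q(\alpha_k),\label{eq:Q1}\\
\bP(\bs_{k,t}=\bs_{\ell,0}=0)&=Q_2(\alpha_k,\alpha_\ell;r).\label{eq:Q2}
\end{align}
Plackett's identity~\cite{plackett} states that $\partial Q_2/\partial r$ is the bivariate density
\begin{align*}
\frac1{2\pi\sqrt{1-r^2}}\exp\Big(-\frac{(\alpha-\alpha')^2}{4(1-r)}-\frac{(\alpha+\alpha')^2}{4(1+r)}\Big).
\end{align*}
Put $P=e^{-\Phi/\delta}$. For small $\delta$, within distance $\delta^2$ of the true parameters, the exponent above and $-\alpha^2/2$ both equal $-\Phi/\delta+O(1)$. On this neighborhood,
\begin{align}
\frac PK\leq|Q'|\leq KP,\qquad\frac{\partial Q_2}{\partial r}\geq\frac PK.\label{eq:deriv}
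\end{align}
The derivatives of $Q_2$ in $\alpha$ and $\alpha'$ are bounded in modulus by $|Q'(\alpha)|$ and $|Q'(\alpha')|$, hence by $KP$.

The events in~(\ref{eq:Q1}) and~(\ref{eq:Q2}) have probability at most $KP$. By~(\ref{eq:mix}), their empirical frequencies have variance at most
\begin{align}
\frac KT\sum_{n\geq0}\min\{P,\eK\rho^{n/2}\}\leq\frac{KP}{\delta^2T}.
\end{align}
Since $T\geq e^{\varepsilon/\delta}/P$, all these frequencies are within $Pe^{-\varepsilon/(3\delta)}$ of their means with probability tending to one. Substitute them into~(\ref{eq:Q1}) and~(\ref{eq:Q2}), and solve first for the $\alpha_k$ and then for each $r$. Each equation is strictly monotone in its unknown. By~(\ref{eq:deriv}), the solutions exist and have errors $O(e^{-\varepsilon/(3\delta)})$.

The recursion gives $R_1R_0^{-1}=\rho D_0A^\bT D_0^{-1}$, where $D_0$ is the diagonal matrix of inverse standard deviations of the $\bx_{k,0}$. Its condition number is bounded. Apply Step~4 of Algorithm~\ref{alg} to $X=\widehat R_1\widehat R_0^{-1}/\rho$. By~(\ref{eq:norm}) and $R_0\succeq(\delta/K)I$, the error is $O(\delta^{-2}e^{-\varepsilon/(3\delta)})$, which tends to zero.

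\end{document}
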